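# RECOVERING NONLINEARITIES BY LAGUERRE SERIES WHEN THE INPUT DISTRIBUTION IS ROUGH OR SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laguerre series estimate of Greblicki and Pawlak is examined without assuming that the input has a density. The input is i.i.d., and we require a moment of order $p>1$ and an integrability condition at the origin. At almost every point of differentiability of the characteristic, with respect to the input law, the estimate is shown to be consistent along a set of truncation points of logarithmic density one, provided that this law is atomless or purely singular. For every other law the assertion fails. If the input has a density, no smoothness of the density or of the characteristic is needed. Examples show that exceptional truncation points cannot be avoided in general. Under the same conditions, a median rule for choosing the truncation point gives almost sure convergence. Memoryless, cascade and parallel systems are covered, the last two with summable impulse responses.

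**Key Words**—System identification, block-oriented models, nonparametric regression, Laguerre functions, singular distributions, logarithmic density, consistency.

## 1. Introduction

In many block-oriented systems the nonlinear characteristic is, up to simple terms, the regression of the output on the current input. It can therefore be recovered by nonparametric methods (Greblicki and Pawlak, 2008). The input is often not chosen by the experimenter, so it is important to know for which input distributions a given algorithm works.

For kernel algorithms the answer is classical. With a suitable kernel they converge at almost every point, whatever the input law (Devroye, 1981; Greblicki et al., 1984; Greblicki and Pawlak, 1989). See Schafgans and Zinde-Walsh (2026) for recent limit theorems with singular inputs.

Much less is known about orthogonal series algorithms. Greblicki and Pawlak (1994), referred to below as GP, estimate the characteristic $m$ by a ratio of two truncated Laguerre series. Their main theorem assumes an input density $f$, second moments, Hölder conditions at the origin and a growth condition at infinity. It gives consistency at points where $f>0$ and both $f$ and $m$ are differentiable.

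The other results known to us for such ratios (Greblicki and Pawlak, 1985; 2008; Pawlak, 1991) also need a density, and they rest on the convergence of the expansions of $f$ and $mf$. This convergence holds almost everywhere under additional integrability. See Muckenhoupt (1970) for Laguerre series, and the preprint OpenAI (2026) for trigonometric series in $L\log L$. Integrability alone is not enough (Kolmogorov, 1923). For a singular input the method is unavailable, since the denominator has no density to converge to. Its kernel changes sign, so it may even vanish at points typical for the input.

In this paper we keep the estimate of GP and drop the density. For i.i.d. inputs, under the noise and moment conditions (6)–(8) below, we prove the following.

- For an arbitrary input density and an arbitrary characteristic, the estimate is consistent at almost every input point along a set of truncation points of density one. On the singular part of any input law, the same is true with logarithmic density at almost every point where $m$ satisfies a Dini condition (Theorem 1).
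- For smooth characteristics, consistency in this sense fails precisely for the laws having both an atom and an absolutely continuous part (Theorem 2).
- The good set of truncation points need not be known. A median rule without tuning parameters converges almost surely at the points covered by Theorem 1 (Theorem 3).

Under the hypotheses of GP no truncation point is exceptional, so their pointwise theorems are included. In general, no truncation sequence fixed in advance works for all singular laws, and logarithmic density cannot be replaced by ordinary density (Example 1). The regularity condition on the singular part cannot simply be deleted (Example 2).

The main new tool is Lemma 3, a lower bound for the Dirichlet integrals of an arbitrary probability measure. The closest results we know are the strong summability theorem of Marcinkiewicz (1939), which concerns densities, and the theorem of Poltoratski (1993) on ratios of Cauchy integrals of singular measures.

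## 2. Preliminaries

Let $L_k^{(\alpha)}$ be the Laguerre polynomials, $l_k(x)=e^{-x/2}L_k^{(0)}(x)$, and $d_N(x,y)=\sum_{k=0}^N l_k(x)l_k(y)$. We use the variables $u=\sqrt x$, $v=\sqrt y$ and a real frequency $\lambda\ge2$, related to $N$ by $N=\lfloor\lambda^2/4\rfloor$. Put

$$K_\lambda(u,v)=2\pi u\,d_N(u^2,v^2),\qquad D_\lambda(t)=\frac{\sin\lambda t}{t},\qquad R_\lambda(u,v)=K_\lambda(u,v)-D_\lambda(u-v). \tag{1}$$

We write $D_\lambda\nu(u)=\int D_\lambda(u-v)\,d\nu(v)$ and $w(v)=1+v^{-1/2}$. Constants $C,c>0$ may depend on $u$ but not on $\lambda$.

**Lemma 1.** Fix $u>0$. For all $v>0$ and $\lambda\ge2$,

$$|R_\lambda(u,v)|\le C\min(w(v),\lambda). \tag{2}$$

For each fixed $v\ne u$, as $\lambda\to\infty$,

$$K_\lambda(u,v)=\sqrt{u/v}\left[D_\lambda(u-v)-\frac{\cos\lambda(u+v)}{u+v}\right]+o(1). \tag{3}$$

*Proof.* Let $e_\alpha(v)=N^{1/4-\alpha/2}e^{-v^2/2}L_N^{(\alpha)}(v^2)$. From Szegö (1978, Theorems 7.6.4, 8.91.2, 8.22.1 and formula (7.21.3)) we take the bounds

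$$|e_\alpha(v)|\le C(1+v^{-\alpha-1/2})\quad(v>0,\ \alpha=0,1),\qquad |e_0(v)|\le N^{1/4},$$

and Fejér's formula, valid uniformly on compact subsets of $(0,\infty)$:

$$e_\alpha(v)=\pi^{-1/2}v^{-\alpha-1/2}\cos(\lambda v-\alpha\pi/2-\pi/4)+O(1/\lambda).$$

Since $e_\alpha'=ve_\alpha-2\sqrt N\,v\,e_{\alpha+1}$, the same formula shows that its remainder has derivative $O(1)$. The Christoffel–Darboux identity reads

$$(u-v)K_\lambda(u,v)=\frac{2\pi u}{u+v}\left[u^2e_1(u)e_0(v)-v^2e_0(u)e_1(v)\right].$$

Together with the bounds above, this gives (2) for $v\notin[u/2,2u]$. Substituting Fejér's formula gives (3). The error made in the bracket by this substitution vanishes at $v=u$, and its derivative in $v$ is $O(1)$ on $[u/2,2u]$. Hence the error in (3) is bounded on that interval, and (2) holds there as well. ∎

The upper density and the upper logarithmic density of a set $S$ of integers are

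$$\bar d(S)=\limsup_{n}\frac1n\sum_{N\in S,\,1\le N\le n}1,\qquad \bar\delta(S)=\limsup_n\frac1{\log n}\sum_{N\in S,\,1\le N\le n}\frac1N .$$

A set has density one (logarithmic density one) if its complement has $\bar d=0$ ($\bar\delta=0$). The first property implies the second.

For sets of frequencies, $\bar\delta$ is defined likewise with $d\lambda/\lambda$, and it is preserved by the correspondence $N=\lfloor\lambda^2/4\rfloor$. Also, $\bar d(S)=0$ if and only if the corresponding frequencies fill a vanishing fraction of $[\Lambda,2\Lambda]$ as $\Lambda\to\infty$. We use the following standard fact for both densities: if $\{N:|c_N|>\varepsilon\}$ has upper density zero for every $\varepsilon>0$, then $c_N\to0$ along a set of density one.

We call $u$ a *Dini point* of a function $\phi$ if $\omega(u,t)/t$ is integrable near $t=0$, where $\omega(u,t)=\sup_{|v-u|\le t}|\phi(v)-\phi(u)|$. Every point of differentiability is a Dini point.

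For a probability measure $\mu$ on the line, $\mu_s$ denotes its singular part, atoms included. For a fixed $p\in(1,2]$ we put

$$\rho_\lambda(u)=\lambda^{1-p}\int\min(\lambda,|u-v|^{-1})^p\,d\mu(v). \tag{4}$$

This quantity plays the role of a density at the scale $1/\lambda$. The next three lemmas are proved in Appendices A, B and C.

**Lemma 2.** Let $\nu$ be a finite signed measure whose absolutely continuous part has density $\nu'$. For Lebesgue almost every $u$,

$$\limsup_{\Lambda\to\infty}\frac1\Lambda\int_\Lambda^{2\Lambda}|D_\lambda\nu(u)-\pi\nu'(u)|^2d\lambda$$

is finite, and it is zero if $\nu$ has no atoms.

**Lemma 3.** For every probability measure $\mu$ and $\mu$-almost every $u$,

$$\lim_{\varepsilon\to0}\ \bar\delta\{\lambda:\ |D_\lambda\mu(u)|<\varepsilon\rho_\lambda(u)\}=0 .$$

**Lemma 4.** For $\mu_s$-almost every $u$, $\rho_\lambda(u)\to\infty$. If $\phi$ is $\mu$-integrable, then at $\mu_s$-almost every Dini point $u$ of $\phi$,

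$$\int\min(\lambda,|u-v|^{-1})\,|\phi(v)-\phi(u)|\,d\mu(v)=o(\rho_\lambda(u)).$$

## 3. Identification of a Memoryless System with General Input

Consider the system

$$Y_n=m(X_n)+\xi_n, \tag{5}$$

where $X,X_1,X_2,\dots$ are i.i.d. positive random variables with law $P_X$, and $m$ is $P_X$-measurable. With Secs. 4 and 5 in mind, we allow dependent noise. We assume that

$$X_n\text{ is independent of }(X_1,\dots,X_{n-1},\xi_1,\dots,\xi_n),\qquad \bar\xi_n=\frac1n\sum_{i=1}^n\xi_i\to0\ \text{ a.s.}, \tag{6}$$

$$E|m(X)|^p<\infty\quad\text{and}\quad\sup_nE|\xi_n|^p<\infty\quad\text{for some }p\in(1,2], \tag{7}$$

$$E\{(1+|m(X)|)X^{-1/4}\}<\infty. \tag{8}$$

The estimate of GP is

$$\hat m_{n,N}(x)=\frac{\sum_{i=1}^nY_i\,d_N(x,X_i)}{\sum_{i=1}^nd_N(x,X_i)}, \tag{9}$$

taken to be zero when the denominator vanishes. We call an infinite set $\mathcal N$ of positive integers *admissible at $x$* if $\hat m_{n,N(n)}(x)\to m(x)$ in probability for every sequence $N(n)\in\mathcal N$ such that

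$$N(n)\to\infty,\qquad N^{1/2}(n)/n\to0. \tag{10}$$

**Theorem 1.** Let (6)–(8) hold.

(a) The set of all positive integers is admissible at every atom of $P_X$. If $X$ has a density $f$, this set is admissible at every $x>0$ with $f(x)>0$ which is a Dini point of $f$ and $m$.

(b) Let $P_X$ have no atoms. At almost every $x$ with respect to the absolutely continuous part of $P_X$, there is an admissible set of density one.

(c) At almost every Dini point of $m$ with respect to the singular part of $P_X$, there is an admissible set of logarithmic density one.

*Proof.* Let $\mu$ be the law of $V=\sqrt X$, and put $u=\sqrt x$, $\phi(v)=m(v^2)$. This change of variable preserves the Lebesgue decomposition and the positive Dini points. By (7) and (8), $(1+|\phi|)w$ is $\mu$-integrable. Write $K_i=K_\lambda(u,\sqrt{X_i})$ and

$$F_\lambda=EK_1,\qquad B_\lambda=E\{(m(X_1)-m(x))K_1\}.$$

These depend on $\lambda$ only through $N$, and we also denote them by $F_N,B_N$. Put $\rho_N=\rho_{2\sqrt N}(u)$, which is within a constant factor of $\rho_\lambda(u)$. Whenever the denominator is nonzero,

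$$\hat m_{n,N}(x)-m(x)=\frac{B_N+F_N\bar\xi_n+S_n''/n}{F_N+S_n'/n}, \tag{11}$$

where

$$S_n'=\sum_{i\le n}(K_i-F_N),\qquad S_n''=\sum_{i\le n}\big[(m(X_i)-m(x))K_i-B_N+\xi_i(K_i-F_N)\big].$$

We first show that $\mathcal N$ is admissible provided that

$$\int_{|v-u|<t}|\phi|^pd\mu\le C\mu(u-t,u+t)\quad\text{for all }t>0, \tag{12}$$

$$B_N/F_N\to0\quad\text{and}\quad1+\rho_N=O(|F_N|^p)\quad\text{as }N\to\infty\text{ in }\mathcal N. \tag{13}$$

By (2), $|R_\lambda|^p\le C\lambda^{p-1}w$, and so $E|K_1|^p\le C\lambda^{p-1}(1+\rho_N)$. Since $\min(\lambda,|u-v|^{-1})$ is a nonincreasing function of $|u-v|$, (12) gives

$$E|(m(X)-m(x))D_\lambda(u-V)|^p\le C\lambda^{p-1}\rho_N .$$

By (6), the variables $\xi_i(K_i-F_N)$ are martingale differences, with $p$th absolute moments $E|\xi_i|^p\,E|K_1-F_N|^p$.

Martingale differences satisfy $E|\sum\zeta_i|^p\le2\sum E|\zeta_i|^p$ (von Bahr and Esseen, 1965). Together with Doob's inequality, this controls all parts of $S'$ and $S''$ except the centered sum of the variables $(m(X_i)-m(x))R_\lambda(u,\sqrt{X_i})$. These are dominated by the i.i.d. integrable variables $H_i=C|m(X_i)-m(x)|\,w(\sqrt{X_i})$, which do not depend on $N$. We truncate them on $\{H_i\le n\}$, which changes their means by at most $E\{H_1;H_1>n\}\to0$, and apply Kolmogorov's inequality.

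By (13), $|F_N|\ge c$ for large $N\in\mathcal N$. Thus, for every $\varepsilon>0$, all large $n$ and all large $N\in\mathcal N$,

$$P\Big\{\max_{i\le n}(|S_i'|+|S_i''|)>\varepsilon n|F_N|\Big\}\le C_\varepsilon\big[(N^{1/2}/n)^{p-1}+\beta_n\big], \tag{14}$$

where $\beta_n=nP\{H_1>n\}+n^{-1}E\{H_1^2;H_1\le n\}$. Integrability of $H_1$ gives $\beta_n\to0$ and $\sum_j\beta_{2^j}<\infty$. Admissibility follows from (11), (13) and (14).

Condition (12) holds $\mu$-almost everywhere, hence at all atoms, by the Lebesgue–Besicovitch differentiation theorem. It also holds at every point of the support of $\mu$ near which $\phi$ is bounded. It remains to verify (13).

Let $\nu$ stand for $\mu$ or $\phi\mu$. If $\mu\{u\}=0$, Lemma 1 and dominated convergence give

$$\int R_\lambda(u,v)\,d\nu(v)=\int[a(v)\sin\lambda(u-v)+b(v)\cos\lambda(u+v)]\,d\nu(v)+o(1), \tag{15}$$

where $a,b$ do not depend on $\lambda$ and $|a|+|b|\le Cw$. Note also that $\rho_N$ is bounded whenever $\mu(u-t,u+t)=O(t)$.

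(a) At an atom, dominated convergence gives $F_\lambda/\lambda\to\mu\{u\}$ and $B_\lambda/\lambda\to0$. Since $\rho_\lambda\le\lambda$, (13) holds along all integers.

In the second case, (15) tends to zero by the Riemann–Lebesgue lemma, and $D_\lambda\nu(u)\to\pi\nu'(u)$ by Dini's test. Hence $F_N\to2\pi uf(x)>0$ and $B_N\to0$, while $\rho_N$ is bounded.

(b) By Wiener's lemma, the Fourier transform of a finite atomless measure tends to zero in mean square over $[\Lambda,2\Lambda]$. Therefore so does (15). By Lemma 2, for Lebesgue almost every $u$ with $\mu'(u)>0$, we have $F_N\to\pi\mu'(u)$ and $B_N\to0$ along a set of density one. At almost all such points $\rho_N$ is bounded.

(c) Take $u$ for which the conclusions of Lemmas 3 and 4 hold. By (2) and Lemma 4,

$$\rho_\lambda\to\infty,\qquad F_\lambda=D_\lambda\mu(u)+O(1),\qquad |B_\lambda|+(1+\rho_\lambda)^{1/p}=o(\rho_\lambda).$$

Lemma 3 now shows that, for every $\eta>0$,

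$$\bar\delta\{N:\ |B_N|+(1+\rho_N)^{1/p}>\eta|F_N|\}=0.$$

Thus (13) holds along a set of logarithmic density one. ∎

**Remark 1:** The assumptions of GP make $f$ and $m$ bounded near zero and imply (6)–(8) with $p=2$. Hence part (a) contains their Theorem 1. This part follows classical lines, and condition (10) already appears in their Remark 2 for bounded $m$ and $f$. The substance of Theorem 1 lies in (b) and (c).

**Remark 2:** Condition (8) comes from the endpoint of the Laguerre system. It can be omitted if (9) is computed from the inputs $X_i+1$ and evaluated at $x+1$.

We next determine the input laws for which the estimate works. For the negative results we take $\xi_n=0$ and $m\ge1$. Then, for every $c>0$,

$$\text{an admissible set contains only finitely many }N\text{ with }|B_N|>c|F_N|. \tag{16}$$

Indeed, for each fixed such $N$, the law of large numbers shows that the error of (9) is at least $\min(c,1)$ with probability tending to one. If there were infinitely many, a sequence $N(n)$ running through them slowly enough would contradict admissibility.

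**Theorem 2.** Let $EX^{-1/4}<\infty$. The following statements are equivalent.

(i) For every characteristic and noise satisfying (6)–(8), there is an admissible set of logarithmic density one at $P_X$-almost every point of differentiability of $m$.

(ii) $P_X$ has no atoms, or it has no absolutely continuous part.

*Proof.* Theorem 1 shows that (ii) implies (i). Suppose that $\mu$ has an atom $v_0$ and a nonzero absolutely continuous part. Take $\xi_n=0$ and $m(x)=1+e^{-x}$. Let $u>0$ be a point which is not an atom and at which Lemma 2 holds for $\mu$. Such points have positive $\mu$-measure.

Since $\phi$ is bounded and Lipschitz, Lemma 1 gives

$$B_\lambda=\int[a_1(v)\sin\lambda(u-v)+b_1(v)\cos\lambda(u+v)]\,d\mu(v)+o(1),$$

where $|a_1|+|b_1|\le Cw$ and $b_1(v)=(\phi(u)-\phi(v))\sqrt{u/v}/(u+v)$. By dominated convergence,

$$\frac1{\log\Lambda}\int_2^\Lambda B_\lambda\cos\lambda(u+v_0)\,\frac{d\lambda}\lambda\ \to\ \tfrac12b_1(v_0)\mu\{v_0\}\ne0 .$$

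As $B_\lambda$ is bounded, $\bar\delta\{|B_\lambda|>c\}>0$ for some $c>0$. By Lemma 2, (2) and Chebyshev's inequality, $\bar\delta\{|F_\lambda|>M\}\le C/M^2$. For large $M$, the set where $|B_N|>c$ and $|F_N|\le M$ therefore has positive upper logarithmic density. By (16), no set of logarithmic density one is admissible at $u^2$. ∎

The admissible set in Theorem 1 depends on the unknown system. It is large enough, however, to be found by a majority vote. Let $\tilde m_n(x)$ be the smallest weighted median of

$$\hat m_{n,1}(x),\ \hat m_{n,2}(x),\ \dots,\ \hat m_{n,n}(x)\qquad\text{with weights}\qquad1,\ \tfrac12,\ \dots,\ \tfrac1n .$$

This is the estimate (9) with a truncation point chosen from the data.

**Theorem 3.** Let (6)–(8) hold. Then $\tilde m_n(x)\to m(x)$ almost surely at every point described in Theorem 1(a), and at almost every point in the sense of Theorem 1(b) and (c).

*Proof.* At these points (12) and (13) hold with a set $\mathcal N$ of logarithmic density one. Fix $\varepsilon\in(0,1/2)$, and let $A_{j,N}$ be the event in (14) with $n=2^j$. For some $N_0$, uniformly over $N\in\mathcal N\cap[N_0,2^j]$, its probability is $O(2^{-j(p-1)/2}+\beta_{2^j})$. This is summable in $j$. Hence the variables

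$$\frac1j\sum_{N\in\mathcal N\cap[N_0,2^j]}\frac1N\,1_{A_{j,N}}$$

have summable expectations and tend to zero almost surely. Outside $A_{j,N}$, for all $2^{j-1}<n\le2^j$, (11) gives

$$|\hat m_{n,N}(x)-m(x)|\le\frac{|B_N/F_N|+|\bar\xi_n|+2\varepsilon}{1-2\varepsilon}.$$

Let $\varepsilon$ tend to zero through a sequence. Almost surely, for every $\eta>0$, the indices $N\le n$ with error greater than $\eta$ then have total weight $o(\log n)$. The whole weight exceeds $\log n$, so the median converges. ∎

In particular, under (6)–(8), $\tilde m_n$ is strongly consistent at $P_X$-almost every point for every input density, with no smoothness assumption at all.

The following examples show why Theorem 1(c) takes the form it does. In both, $\xi_n=0$. We use the fact that weak convergence of probability measures on $[1,2]$ is uniform over bounded equicontinuous families of test functions. Thus estimates obtained at one stage of a construction survive in the limit if the later stages are fine enough.

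**Example 1.** *Let $N(n)$ be any sequence satisfying (10). There are a purely singular input law on $[1,16]$ and a smooth bounded $m$ such that, for all $x$ in a set of positive $P_X$-measure, $\hat m_{n,N(n)}(x)$ is inconsistent and no admissible set has density one.*

Put $\lambda_n=2\sqrt{N(n)}$. Since $\int_3^4\cos^2(\lambda_nv)\,dv\to1/2$, Fatou's lemma yields $v_0\in[3,4]$ with $|\cos\lambda_nv_0|\ge0.7$ for infinitely many $n$. The indices $n_s$ below are taken among these.

Start with a smooth probability density $Q_0$ supported in $[1,2]$. Given $Q_{s-1}$, put $M_s=\max Q_{s-1}$. Let $P_s\ge0$ be smooth, even and $2\pi$-periodic with mean one. Let three quarters of its mass lie within $\varepsilon_s$ of $2\pi\mathbb Z$, and the rest within $\varepsilon_s$ of $\pi+2\pi\mathbb Z$. Its Fourier series begins with $1+c_s\cos t$, where $c_s\to1$ as $\varepsilon_s\to0$. Take $\varepsilon_s\le1/s$ so small that $M_s|1+c_s\cos t|\le1$ for $|t-\pi|\le\varepsilon_s$.

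Put $q_s=\frac23\lambda_{n_s}$, let $Q_s$ be the density proportional to $Q_{s-1}(v)P_s(q_sv)$, and set

$$A_s=\{v\in[1,2]:\operatorname{dist}(q_sv,\pi+2\pi\mathbb Z)\le\varepsilon_s\},\qquad J_s=[\tfrac54q_s,\tfrac74q_s].$$

As $n_s\to\infty$, the normalizing factor tends to one, $Q_s\to Q_{s-1}$ weakly, and $\int_{A_s}Q_s\to1/4$. The operator $D_\lambda/\pi$ restricts the Fourier transform to $[-\lambda,\lambda]$. Since the transform of $Q_{s-1}$ is integrable and the coefficients of $P_s$ are summable,

$$D_\lambda Q_s(u)-\pi Q_{s-1}(u)(1+c_s\cos q_su)\to0$$

uniformly in $u$ and $\lambda\in J_s$. Summing over the periods of $P_s(q_s\cdot)$ also gives $\int D_\lambda^2(u-v)Q_s(v)\,dv\le CM_s\lambda$ for $\lambda\in J_s$.

Let $n_s$ grow fast enough. Then $M_s\lambda_{n_s}/n_s\to0$, and $Q_s$ converges weakly to a measure $\nu$ with

$$\nu(A_s)\ge\tfrac15,\qquad|D_\lambda\nu(u)|\le4,\qquad\int D_\lambda^2(u-v)\,d\nu(v)\le CM_s\lambda\qquad(u\in A_s,\ \lambda\in J_s).$$

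The support of $\nu$ has Lebesgue measure zero. Take $\mu=(\nu+\delta_{v_0})/2$ and a smooth $m\ge1$ equal to $1$ on $[0,4]$ and to $2$ on $[9,\infty)$.

The points $u$ lying in infinitely many $A_s$ have $\mu$-measure at least $1/10$. Fix one, and consider those $s$ for which $u\in A_s$. On the intervals $J_s$, $F_\lambda$ is uniformly bounded. Moreover, $B_\lambda=K_\lambda(u,v_0)/2$ and $(v_0-u)/(v_0+u)\le3/5$. By (3), $|B_\lambda|\ge c$ whenever $\lambda$ is large and $|\sin\lambda(v_0-u)|\ge2/3$.

The last inequality holds on a fixed fraction of $J_s$, so by (16) no admissible set has density one. It also holds at $\lambda=\lambda_{n_s}$ for large $s$, because $\lambda_{n_s}u$ is within $\frac32\varepsilon_s$ of $\pi/2+\pi\mathbb Z$. At $n=n_s$, the variances of $S_n'/n$ and $S_n''/n$ are $O(M_s\lambda_{n_s}/n_s)$, which tends to zero. Inconsistency follows from (11).

**Example 2.** *There are a purely singular input law on $[1,4]$ and a bounded Borel $m$ such that, on a set of positive $P_X$-measure, no admissible set has logarithmic density one.*

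Start again from $Q_0$. At stage $s$, approximate $Q_{s-1}$ weakly by a probability measure $\sum_{z\in\Gamma_s}a_z\delta_z$, where $\Gamma_s\subset\{Q_{s-1}>0\}$ is finite and has at least two points, and all $a_z>0$. Let $g_s$ be the least distance between two points of $\Gamma_1\cup\dots\cup\Gamma_s$. Choose $0<\eta_s\le2^{-s}$. Then choose $\varepsilon_s\le g_s\eta_s\min_{\Gamma_s}a_z/s$ so small that the intervals $[z,z+\varepsilon_s]$, $z\in\Gamma_s$, lie in $\{Q_{s-1}>0\}$ and have total length at most $1/s$.

Since $1/t$ is not integrable at zero, there are smooth probability densities $\chi_z$, compactly supported in $(z,z+\varepsilon_s)$, with $\chi_z(v)\le\eta_s^2/(v-z)$. Put $Q_s=\sum_{\Gamma_s}a_z\chi_z$. Choose $\Lambda_s$ so large that $|D_\lambda Q_s-\pi Q_s|\le1$ for $\lambda\ge\Lambda_s$, and $\Lambda_s(v-z)\ge s$ on the support of each $\chi_z$.

Make the later stages so fine that $\sum_{r>s}\eta_r\le\Lambda_s^{-2}$, and that the $Q_r$ have a weak limit $\nu$ with $|D_\lambda\nu-D_\lambda Q_s|\le1$ on $[1,2]$ for $\lambda\le\Lambda_s^2$. Let

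$$\mu=c_0\Big(\nu+\sum_s\eta_s\sum_{z\in\Gamma_s}a_z\delta_z\Big),$$

with $c_0$ a normalizing constant. Let $\phi=2$ on $\bigcup_s\Gamma_s$ and $\phi=1$ elsewhere.

Take $u$ in the support of $\nu$. Then $\phi(u)=1$, and for each $s$ the point $u$ lies in the support of some $\chi_z$ with $z\in\Gamma_s$. Put $h_s=\eta_sa_z/(u-z)\ge s/g_s$. For $\Lambda_s\le\lambda\le\Lambda_s^2$, the contributions to $D_\lambda\mu(u)/c_0$ are as follows:

- the atom $z$ gives $h_s\sin\lambda(u-z)$;
- the other atoms of the first $s$ stages give at most $2/g_s\le2h_s/s$ in absolute value;
- the later atoms give at most $1$;
- $\nu$ gives at most $\pi\eta_sh_s+2$.

By (2), both $F_\lambda$ and $B_\lambda$ equal $c_0h_s[\sin\lambda(u-z)+o(1)]$, uniformly in this range as $s\to\infty$. Hence $|B_\lambda|>|F_\lambda|/2$ on a set of positive upper logarithmic density, and (16) applies.

## 4. Recovering the Characteristic of a Cascade System

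Let $X_n$, $n\in\mathbb Z$, be i.i.d. and positive, and consider the Hammerstein system

$$Y_n=\sum_{i=0}^\infty k_im(X_{n-i})+Z_n,\qquad k_0=1,\qquad\sum_i|k_i|<\infty .$$

The noise $\{Z_n\}$ is independent of the input, $\sup_nE|Z_n|^p<\infty$ for some $p\in(1,2]$, and $n^{-1}\sum_{i=1}^nZ_i\to0$ almost surely. Zero-mean uncorrelated noise with bounded variance has the last two properties.

**Theorem 4.** Let $E|m(X)|^p<\infty$ and let (8) hold. Then Theorems 1 and 3 hold for this system, with the limit $m(x)$ replaced by $m(x)+\alpha$, where $\alpha=Em(X)\sum_{i\ge1}k_i$.

*Proof.* As in GP, write $Y_n=m(X_n)+\alpha+\xi_n$, where

$$\xi_n=\sum_{i\ge1}k_i[m(X_{n-i})-Em(X)]+Z_n .$$

The variables $\xi_1,\dots,\xi_n$ are functions of the noise and of the inputs before time $n$. This gives the independence in (6). The series converges in $L_p$ and defines a stationary ergodic process with mean zero, so $\bar\xi_n\to0$ almost surely. Thus (6)–(8) hold for the characteristic $m+\alpha$. ∎

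## 5. Recovering the Characteristic of a Parallel System

With the input, the impulse response and the noise as in Sec. 4, let

$$Y_n=m(X_n)+\sum_{i=0}^\infty k_iX_{n-i}+Z_n .$$

**Theorem 5.** Let $E|m(X)|^p+EX^p<\infty$ and let (8) hold. Then Theorems 1 and 3 hold for this system, with the limit $m(x)$ replaced by $m(x)+x+\alpha$, where $\alpha=EX\sum_{i\ge1}k_i$.

*Proof.* Repeat the preceding proof with $\xi_n=\sum_{i\ge1}k_i(X_{n-i}-EX)+Z_n$. The function $m(x)+x+\alpha$ satisfies (7) and (8), and it has the same Dini points as $m$. ∎

## 6. Concluding Remarks

The ratio (9) can converge even though neither of its two series does. For smooth characteristics, under (6)–(8) and apart from a sparse set of truncation points, the only obstruction is the undamped oscillation that an atom sends to the absolutely continuous part of the input law. Kernel estimates are free from this obstruction and need no exceptional set.

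We have not established rates of convergence. Nor do we claim that the Dini condition is the weakest possible on the singular part. Example 2 shows only that some condition is needed.

## Appendix A

Here and in Appendix B, $\varphi\ge0$ is a fixed Schwartz function with $\varphi\ge1$ on $[0,2]$ and with Fourier transform supported in $(-1,1)$. The argument below is a version for measures of the classical one for strong summability (Marcinkiewicz, 1939; Gabisoniya, 1973).

*Proof of Lemma 2.* Write $U(v,t)=(v-t,v+t)$. The closed sets

$$G_M=\{z:\ |\nu|(U(z,t))\le Mt\text{ for all }t>0\},\qquad M=1,2,\dots,$$

cover almost the whole line. Fix $M$ with $G_M\ne\emptyset$, and put $\Delta(v)=\operatorname{dist}(v,G_M)$. Given $u$, let $d\sigma=d\nu-\nu'(u)1_{U(u,1)}dv$. For almost every $u\in G_M$,

$$|\sigma|(U(u,t))=o(t)\quad(t\to0),\qquad\int\frac{\Delta(v)}{|u-v|^2}\,d|\sigma|(v)<\infty. \tag{A.1}$$

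The first property is Lebesgue's theorem. For the second, note that $\int_{G_M}\Delta(v)|u-v|^{-2}du\le2$ for every $v$, and apply Fubini's theorem to $|\nu|$ and to Lebesgue measure on bounded intervals.

Since $D_\lambda\nu(u)-\pi\nu'(u)=D_\lambda\sigma(u)+o(1)$, it suffices to consider $\sigma$. Let $h=1/\Lambda$ and $\lambda\in[\Lambda,2\Lambda]$. By (A.1), the interval $U(u,2h)$ contributes $o(1)$. The remaining part is bounded by $|\hat\tau(\lambda)|$, where $d\tau=1_{\{|u-v|\ge2h\}}(u-v)^{-1}d\sigma$. Its mean square is at most

$$h\int\varphi(h\lambda)|\hat\tau(\lambda)|^2d\lambda\le C\iint_{|v-v'|<h}d|\tau|(v)\,d|\tau|(v')\le C\int_{|u-v|\ge2h}\frac{|\sigma|(U(v,h))}{|u-v|^2}\,d|\sigma|(v).$$

As $|\nu|(U(v,h))\le M(h+\Delta(v))$, we have

$$|\sigma|(U(v,h))\le Ch+\min\{M\Delta(v),\,|\nu|(U(v,h))\}.$$

The term $Ch$ contributes $o(1)$ by the first part of (A.1). The contribution of the other term is bounded by the second part. If $\nu$ has no atoms, it tends to zero by dominated convergence. ∎

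## Appendix B

We prove Lemma 3. The idea is that, at most scales, $\mu$ near $u$ either resembles a single atom or is spread over many small cells. In the first case the central peak of $D_\lambda$ dominates. In the second, the entire function $D_\lambda\mu$ can be small on only a few of the cells. Averaging over scales by martingales, and translating the grid at random, are devices from fractal geometry (Hochman and Shmerkin, 2012; Hochman, 2010).

*Step 1: the grid.* By Borel's normal number theorem and Fubini's theorem, there is $\theta$ such that $2^l(u-\theta)$ is equidistributed modulo one for $\mu$-almost every $u$. The intervals $\theta+2^{-l}[i,i+1)$ are the *cells of level $l$*. Let $I_l$ be the cell containing $u$, let $3I_l$ be its union with its two neighbors, and put $\mu_l=\mu(I_l)$. Almost everywhere, $\mu_l>0$ and

$$\bar d\{l:\operatorname{dist}(u,\partial I_l)<\gamma2^{-l}\}\le2\gamma\qquad(\gamma>0). \tag{B.1}$$

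Let $E_l$ denote conditional expectation under $\mu$ given the cell of level $l$, and write $\operatorname{Av}c_l=\limsup_LL^{-1}\sum_{l<L}c_l$. Suppose that functions $g_l$ are bounded in $L_2(\mu)$ and constant on cells of level $l+j$, with $j$ fixed. Then

$$\frac1L\sum_{l<L}(g_l-E_lg_l)\to0\qquad\mu\text{-a.e.} \tag{B.2}$$

This is the strong law for martingale differences, applied to each residue class of $l$ modulo $j$. All parameters below may be taken from countable sets, so a single null set suffices.

Put $\iota_l=\log(\mu_l/\mu_{l+1})\ge0$. Then $E_le^{\iota_l}\le2$, and $h_l=E_l\iota_l\le\log2$ is the entropy of the division of the mass of $I_l$ between its halves. By (B.2), $\operatorname{Av}\iota_l\le\log2$ and $\operatorname{Av}\iota_l^2\le4$.

Let $\kappa_l=\mu(3I_l)/\mu_l$. If $\operatorname{dist}(u,\partial I_{l-j})\ge2^{1-l}$, then $3I_l\subset I_{l-j}$, and so $\log\kappa_l\le\iota_{l-j}+\dots+\iota_{l-1}$. By (B.1) and Markov's inequality,

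$$\bar d\{l:\kappa_l>M\}\le2^{2-j}+\frac{j\log2}{\log M}$$

for every $j$. Hence

$$\lim_{M\to\infty}\bar d\{l:\kappa_l>M\}=0. \tag{B.3}$$

*Step 2: distant mass.* For $q\in\{1,p,2\}$ put

$$T_l=1+\sum_{j=0}^l2^{jq}\mu(3I_j),\qquad W_l^{(q)}=\frac{T_l}{2^{lq}\mu_l}\ge\kappa_l\ge1 .$$

Both are constant on cells of level $l$. Splitting the line according to the dyadic size of $|u-v|$ gives

$$\int\min(2^{l+1},|u-v|^{-1})^q\,d\mu(v)\le4T_l=4\cdot2^{lq}\mu_lW_l^{(q)}. \tag{B.4}$$

Let $s_l=\log W_l^{(q)}\ge0$ and $t_l=\log(T_{l+1}/T_l)$. Since $3I_{l+1}\subset3I_l$,

$$s_{l+1}-s_l=t_l+\iota_l-q\log2,\qquad0\le t_l\le4\kappa_le^{-s_l}\le4 .$$

For $b\ge1$, define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(s)=\min(s/b,1)$. Then $\psi\ge0$ and

$$\psi(s_{l+1})-\psi(s_l)\le\psi'(s_l)(s_{l+1}-s_l)+\frac{(s_{l+1}-s_l)^2}{2b}.$$

Sum over $l<L$, divide by $L$, and apply (B.2) to $\psi'(s_l)\iota_l$. This gives

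$$\operatorname{Av}[\psi'(s_l)(q\log2-h_l)]\le\operatorname{Av}[\psi'(s_l)t_l]+C/b .$$

If $\kappa_l\le\sqrt b$, then $\psi'(s_l)t_l\le4b^{-1/2}s_le^{-s_l}\le4b^{-1/2}$. Otherwise $\psi'(s_l)t_l\le4$. By (B.3), the right side therefore tends to zero as $b\to\infty$.

On the left all terms are nonnegative, and $\psi'(s_l)=1$ when $s_l\ge b$. The factor $q\log2-h_l$ is bounded away from zero if $q>1$. For $q=1$, it is bounded away from zero when $\mu_{l+1}>\frac23\mu_l$. Consequently, as $M\to\infty$,

$$\bar d\{l:W_l^{(p)}>M\}\to0,\qquad\bar d\{l:W_l^{(2)}>M\}\to0,\qquad\bar d\{l:W_l^{(1)}>M,\ \mu_{l+1}>\tfrac23\mu_l\}\to0. \tag{B.5}$$

*Step 3: small values.* We claim that for each $M$ there is an integer $J=J(M)\ge1$, and for each $j$ a number $\varepsilon=\varepsilon(M,j)>0$, with the following property. If $I$ is a cell of level $l$ on which $W_l^{(2)}\le M$, and $2^l\le\lambda<2^{l+1}$, then the set

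$$\{z\in I:\ |D_\lambda\mu(z)|<\varepsilon2^l\mu(I)\} \tag{B.6}$$

meets at most $J$ cells of level $l+j$. It is essential that $J$ does not depend on $j$.

Map $I$ affinely onto $[0,1)$ and divide the measure by $\mu(I)$. By (B.4), it suffices to consider the entire functions $\Phi=D_\lambda\nu$, where $1\le\lambda\le2$ and $\nu$ is a finite positive measure with

$$\nu([0,1))=1,\qquad\int(1+|v|)^{-2}d\nu\le4M.$$

For $|v|>1$ use the identity

$$D_\lambda(z-v)=-\frac{\sin\lambda(z-v)}v+\frac zvD_\lambda(z-v).$$

Since $|D_\lambda(z-v)|\le Ce^{2|\operatorname{Im}z|}(1+|z|)/(1+|v|)$, we obtain

$$\Phi(z)=a\sin(\lambda z+\beta)+G(z),\qquad|G(z)|\le CM(1+|z|)^2e^{2|\operatorname{Im}z|},$$

with $a\ge0$, $\beta$ real and $C$ absolute. Thus the functions $\Phi/(1+a)$ form a normal family.

No sequence from this family tends to zero locally uniformly. If $a\to\infty$ along a subsequence, a further subsequence tends to a sinusoid of amplitude one. If $a$ stays bounded, convergence to zero would give $\int\Phi\varphi\,dz\to0$ by dominated convergence, whereas

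$$\int_{\mathbb R}\Phi\varphi\,dz=\pi\int\varphi\,d\nu\ge\pi .$$

The closure of the family is therefore a compact set of nonzero entire functions. By Jensen's formula, each has at most $J_0=J_0(M)$ zeros in $[0,1]$. Take $J=2J_0+1$.

If the claim failed for some $j$ and all $\varepsilon$, a limit function would have a zero in each of more than $J$ closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. This is impossible, since a zero belongs to at most two of them.

*Step 4: concentrated scales.* Fix a typical $u$ and $\gamma\in(0,1/2)$. Choose $M$ so that the three densities in (B.5) are below $\gamma$. Then choose $k\ge1$ with $4M\gamma^{-1}2^{-k}\le0.1$. Call $l\ge k$ *concentrated* if $\mu_{l+k}>\frac23\mu_{l-k}$.

For such $l$ we also have $\mu_{l-k+1}>\frac23\mu_{l-k}$. By (B.1) and (B.5), all concentrated $l$ outside a set of upper density at most $3\gamma$ satisfy

$$W^{(1)}_{l-k}\le M,\qquad\operatorname{dist}(u,\partial I_{l-k})\ge\gamma2^{k-l}.$$

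Take such an $l$, and let $2^l\le\lambda<2^{l+1}$. We have $D_\lambda(u-v)\ge0.8\lambda$ on $I_{l+k}$, and $D_\lambda\ge-\lambda$ everywhere. Hence $I_{l-k}$ contributes at least $0.2\lambda\mu_{l-k}$ to $D_\lambda\mu(u)$. By (B.4), the contribution of its complement is in absolute value at most

$$\gamma^{-1}\int\min(2^{l-k},|u-v|^{-1})\,d\mu(v)\le4M\gamma^{-1}2^{l-k}\mu_{l-k}\le0.1\cdot2^l\mu_{l-k}.$$

Therefore

$$D_\lambda\mu(u)\ge0.1\cdot2^l\mu_l. \tag{B.7}$$

*Step 5: diffuse scales.* Put $\eta=\gamma/J(M)$. For an integer $j$ to be chosen, call $l$ *diffuse* if $\mu_{l+j}\le\eta\mu_l$.

If $l_0$ is not diffuse, then $\iota_{l_0}+\dots+\iota_{l_0+j-1}<\log(1/\eta)$. If $l\ge k$ is not concentrated, then $\iota_{l-k}+\dots+\iota_{l+k-1}\ge\log(3/2)$. Hence at most

$$2k+2k\,\frac{\log(1/\eta)}{\log(3/2)}$$

of the integers in $[l_0,l_0+j)$ fail to be concentrated. Apply this to the first nondiffuse index in each block of $j$ consecutive integers. We can then fix $j$ so large that the scales which are neither concentrated nor diffuse have upper density at most $\gamma$.

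Let $\varepsilon=\varepsilon(M,j)$. If $l$ is diffuse at $u$ and $W_l^{(2)}\le M$, let $g_l(u)$ be the proportion of frequencies $\lambda\in[2^l,2^{l+1})$, measured by $d\lambda/\lambda$, for which $I_{l+j}$ meets the set (B.6) with $I=I_l$. Otherwise let $g_l(u)=0$.

The function $g_l$ is constant on cells of level $l+j$. For each $\lambda$, at most $J$ such cells within $I_l$ are counted, and each has mass at most $\eta\mu_l$. Thus $E_lg_l\le J\eta=\gamma$, and (B.2) gives

$$\operatorname{Av}g_l\le\gamma. \tag{B.8}$$

*Step 6: conclusion.* By (B.4), $\rho_\lambda(u)\le4M2^l\mu_l$ when $W_l^{(p)}\le M$ and $2^l\le\lambda<2^{l+1}$. Discard the scales at which $W_l^{(p)}$ or $W_l^{(2)}$ exceeds $M$, those excluded in Step 4, and those which are neither concentrated nor diffuse. Together they have upper density at most $6\gamma$. On the remaining scales use (B.7) and (B.8). We obtain

$$\bar\delta\Big\{\lambda:\ |D_\lambda\mu(u)|<\frac{\min(\varepsilon,0.1)}{4M}\,\rho_\lambda(u)\Big\}\le7\gamma .$$

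Since $\gamma$ is arbitrarily small, Lemma 3 follows. ∎

## Appendix C

*Proof of Lemma 4.* We keep the grid of Appendix B and let $2^l\le\lambda<2^{l+1}$. Restricting the integral in (4) to $I_l$ gives $\rho_\lambda(u)\ge2^{l-1}\mu_l$. By the differentiation theorem for measures along cells, for each finite absolutely continuous measure $\tau$,

$$2^l\mu_l\to\infty\quad\text{and}\quad\tau(I_l)/\mu_l\to0\qquad\mu_s\text{-a.e.} \tag{C.1}$$

This proves the first assertion.

Every Dini point of $\phi$ belongs, for some $j_0\ge0$, to the set

$$A=\Big\{z:\ \sum_{j\ge j_0}\omega(z,5\cdot2^{-j})\le1\Big\}.$$

It suffices to treat one such set. Let $\mathcal G$ be the family of cells of levels $j\ge j_0$ which meet $A$, and let $\operatorname{osc}(I)$ be the oscillation of $\phi$ on $3I$. For every $v$,

$$\sum_{I\in\mathcal G:\ v\in3I}\operatorname{osc}(I)\le6. \tag{C.2}$$

To see this, take finitely many of these cells, and a point $z\in A$ in a smallest one. For each chosen cell $I$, of level $j$ say, the interval $3I$ lies within $5\cdot2^{-j}$ of $z$. Hence $\operatorname{osc}(I)\le2\omega(z,5\cdot2^{-j})$. There are at most three such cells of each level, and (C.2) follows.

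Integrating (C.2) with respect to $\mu$ shows that the absolutely continuous measure

$$d\tau=\sum_{I\in\mathcal G}\operatorname{osc}(I)\,\mu(3I)\,\frac{1_I(v)}{|I|}\,dv$$

has mass at most $6$. For $u\in A$ and $l\ge j_0$, splitting according to the dyadic size of $|u-v|$ gives

$$\begin{aligned}\int\min(\lambda,|u-v|^{-1})\,|\phi(v)-\phi(u)|\,d\mu(v)&\le2^{j_0}\int|\phi-\phi(u)|\,d\mu+2\sum_{j=j_0}^l2^j\operatorname{osc}(I_j)\,\mu(3I_j)\\&\le C+2^{l+1}\tau(I_l).\end{aligned}$$

By (C.1), this is $o(2^l\mu_l)$, and hence $o(\rho_\lambda(u))$, for $\mu_s$-almost every $u\in A$. ∎
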